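# The shot cost of sampling from a patch of a quantum landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation values on a small patch of a parameterized quantum circuit can be reproduced classically from polynomially many measurements taken in advance. We ask whether such data can also reproduce the circuit's samples. For $m$ Pauli rotations acting on an unknown state, we show that producing one sample with total variation error $\epsilon$, at any requested point of a patch of radius $r$, costs
$$\big(1+\Theta(mr^2/\epsilon)\big)^{m/2}$$
shots, up to a factor $O(1/\epsilon)$. The upper bound uses only non-adaptive runs of the circuit, while the lower bound allows collective measurements and unlimited computation. For a random point of the patch, the cost jumps from one shot to exponentially many at $r\sim\epsilon/\sqrt m$. For a broad class of near-Clifford circuits with many more parameters than qubits, it is nearly that of full tomography. Storing $\Theta(\log m)$ qubits per shot, to be measured one register at a time, is necessary and sufficient for polynomial cost at $r\sim1/\sqrt m$.

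## I. Introduction

A hybrid algorithm is easiest to run when its quantum part can be finished early. Lerch et al. [1] showed that this is possible on a *patch*, a small hypercube in the parameter space of a circuit. After one round of measurements, a classical surrogate predicts an expectation value at every point of a patch of radius $O(1/m)$, and at most points of a patch of radius $O(1/\sqrt m)$. Many circuits, however, are trained in order to be sampled. This raises a further question: *can measurements taken in advance replace the circuit as a source of bitstrings?*

In this work we determine how many shots this requires. The best general strategy is essentially to run the circuit at random angles and later return one of the stored outcomes. At small constant error, it has polynomial cost up to radius $\sqrt{\log m}/m$, and no strategy does so for every point of a larger patch. Averaging over the patch, which enlarges the radius by a factor $\sqrt m$ in Ref. [1], helps only when the parameters barely affect the output.

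Classical surrogates [2] and their local versions, based on Taylor series [1,3], Pauli paths [1] or tensor trains [4], concern expectation values. The closest negative result for sampling is due to Gyurik, Molteni and Dunjko [5]. They use the hidden matching problem to rule out polynomial-size classical records for a specially designed family of measurements. Montanaro [6] proves a related communication bound. Arguments about record size cannot give our results, because on a patch of radius $O(1/\sqrt m)$ a short record does exist (Section V). The difficulty lies in acquiring it.

Our proofs instead extend an observation of Kretschmer [7]. For a random state, few copies cannot yield much heavier outputs than one copy does, because they rarely collide. We apply this idea to subspaces of outcomes and keep track of the coherences within them.

## II. Background

### A. Sampling surrogates

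We consider $n$-qubit circuits
$$U(\alpha)=V_m e^{-i\alpha_mP_m/2}V_{m-1}\cdots V_1e^{-i\alpha_1P_1/2}V_0, \tag{1}$$
with Pauli strings $P_j$ and arbitrary known unitaries $V_j$. The center of the patch can be absorbed into the $V_j$, so the patch is $[-r,r]^m$. Throughout, $r\le\pi/4$ and
$$\lambda:=mr^2 .$$
As in Ref. [1], the input $\rho$ is unknown but can be prepared. The target distribution is
$$p_\alpha(x)=\langle x|U(\alpha)\rho\, U(\alpha)^\dagger|x\rangle,\qquad x\in\{0,1\}^n .$$

A *sampling surrogate with $N\ge1$ shots* has two stages. It first applies any measurement to $\rho^{\otimes N}$ and keeps a classical record $z$. It then receives $\alpha$ and outputs $x$ by any randomized rule depending on $(z,\alpha)$. Let $\tilde p_\alpha$ be the law of this output, including the randomness of $z$, and set
$$\Delta(\rho,\alpha)=\tfrac12\|\tilde p_\alpha-p_\alpha\|_1 .$$
Only one sample is requested. This is an approximate form of joint measurability on $N$ copies [8].

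We use three errors, each at least as large as the next:

- The *worst-case error* is $\sup_{\rho,\alpha}\Delta$.
- The *average-case error* is $\sup_\rho\mathbb E_\alpha\Delta$, with $\alpha$ uniform on the patch.
- The *Haar error* is $\mathbb E_{\psi,\alpha}\Delta$, with a Haar-random pure input $\psi$.

### B. The central sample

The simplest surrogate runs $U(0)$ once and returns the outcome, whatever $\alpha$ is. Its average-case error is at most $\sqrt{\lambda/12}$ (Lemma 1). We denote its Haar error by $\epsilon_0$.

Whether this can be improved depends on how many directions the circuit explores. Let $\Lambda\le m$ be the largest eigenvalue of the quantum Fisher information matrix of $U(\alpha)^\dagger|x\rangle$ at $\alpha=0$, maximized over $x$. Repeating one $Y$ rotation $m$ times gives $\Lambda=m$, and the patch is effectively one-dimensional. Rotating $m$ different qubits gives $\Lambda=1$.

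## III. General patches

### A. Error guarantees

Our main result gives the number of shots needed to handle every circuit of the form (1), on any number of qubits.

**Theorem 1 (Shot cost of sampling, Informal).** *There is a constant $c>0$ such that, for $\epsilon\le c$, the optimal number of shots for worst-case error $\epsilon$ satisfies*
$$\frac16\Big(1+\frac{c\,mr^2}{\epsilon}\Big)^{m/2}\le N\le\Big\lceil\frac2\epsilon\Big(1+\frac{mr^2}{\epsilon}\Big)^{m/2}\Big\rceil .$$
*For average-case error $\epsilon$, the same bounds hold if $r\sqrt m\ge64\epsilon$, whereas one shot suffices if $r\sqrt m\le\sqrt{12}\,\epsilon$.*

The formal statements are Supplemental Theorems 1 and 4.

The upper bound has a simple explanation. Adding Gaussian noise of variance $2\epsilon/m$ to each angle changes the output distribution by at most $\epsilon/2$. It is therefore enough to select a stored run whose angles look like a noisy copy of $\alpha$. This is a channel simulation problem [9], which is why $\log N$ has the form of a Gaussian channel capacity.

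### B. Limits on the use of data

The lower bound comes from an inequality that applies to each circuit separately.

**Theorem 2 (Near-optimality of the central sample, Informal).** *Fix $\lambda$ and let $m\to\infty$. For any circuits of the form (1), every $N$-shot surrogate has Haar error at least*
$$\epsilon_0-\lambda/4-o(1)$$
*under either of the following conditions:*

1. *$\Lambda\log(2N)=o(m)$ and $N=o(2^{n/2}/m)$;*
2. *$\Lambda n=o(m)$ and $N\le2^{(1-\gamma)n}/m$ for a constant $\gamma>0$.*

Supplemental Theorem 2 gives explicit bounds. When $\epsilon_0$ is of order $\sqrt\lambda$, as for the circuits of the next section, $\lambda/4$ is a lower-order correction on small patches. To leading order, every shot after the first is then useless.

The proof represents the knowledge gained from $N$ copies as a state of $N$ bosons in $2^n$ modes. Each outcome $x$ has an associated subspace, spanned by $|x\rangle$ and the directions in which the parameters move it. Under the first condition, no such subspace is likely to hold two bosons. The classical stage thus has effectively $N$ candidate outcomes, each suited to one direction in parameter space. A random $\alpha$ is nearly orthogonal to all these directions.

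## IV. Near-Clifford patches

Suppose the $V_j$ are Clifford. Propagating $P_j$ to the end of the circuit gives a Pauli string that flips some set of output bits. We say that the circuit has *distinct flips* if these $m$ sets are nonempty and different. Examples are one layer of single-qubit $Y$ rotations, and the IQP ansatz with one $X_iX_j$ rotation for each pair of qubits.

**Theorem 3 (Sample complexity near Clifford circuits, Informal).** *Fix $0<\lambda\le1/36$. For every circuit with distinct flips, Haar error at most $\sqrt\lambda/64$ requires $2^{\Omega(\min\{m,n\})}$ shots. It requires $2^{n-o(n)}$ shots if $m/n\to\infty$, and $\Omega(2^n/n)$ shots if $m=\Omega(n^2)$.*

This is proved as Supplemental Theorem 3. For comparison, optimal estimation of a pure state achieves mean fidelity $(N+1)/(N+2^n)$ [11]. Hence $2^n/\epsilon^2$ shots suffice to sample from *every* measurement of that state. For the IQP example, one small patch costs within a factor $O(n)$ of this. On the same patch, the expectation value of any fixed bounded function of $x$ can be surrogated to constant accuracy with polynomially many shots [1].

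Appendix D.3 gives two extensions. The cost remains exponential with coherent access to a state-preparation oracle. If quantum-secure pseudorandom functions exist, polynomial-time surrogates also fail on efficiently preparable inputs.

## V. Patches with quantum memory

We now allow each shot to leave behind a classical record and a small quantum register, which we call a *token*. After $\alpha$ is revealed, the tokens are measured one at a time.

**Theorem 4 (Logarithmic tokens, Informal).** *Fix $\lambda$ and $\epsilon$. Every circuit can be sampled with average-case error $\epsilon$ from $\operatorname{poly}(m)$ shots with tokens of $O(\log m)$ qubits. If $0<\lambda\le1/36$ and $\epsilon\le\sqrt\lambda/192$, then even a single layer of rotations needs tokens of $\log_2m-\log_2\log m-O(1)$ qubits to be sampled from $\operatorname{poly}(m)$ shots.*

The formal statement is Supplemental Theorem 5. The construction truncates in the number of sine factors, as in Ref. [1], but keeps the retained terms in superposition. It combines postselected programming of gates [12] with a low-weight control register [13].

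For a pure input, each token is a pure state of polynomial dimension. Someone who knew the input could write down the amplitudes of all the tokens to sufficient precision in polynomially many bits. This is the short classical record mentioned in the introduction.

## VI. Discussion

The patches of radius $\Theta(1/\sqrt m)$ studied in Ref. [1] allow a loss to be evaluated offline. Our results show that sampling from the same patches requires, in general, either a return to the quantum device or a quantum memory. The two statements are compatible because the tests that expose a sampling surrogate depend on $\alpha$, whereas a loss is a fixed observable.

We have not optimized constants, and Theorem 1 locates the average-case jump only up to a constant factor in $r$. The lower bound in Theorem 4 does not cover joint measurements of several tokens. Finally, all our lower bounds use an unknown input. It remains open whether a standard computational assumption gives the same conclusion for a fully specified circuit acting on $|0^n\rangle$.

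## Appendix A: Preliminaries

### 1. Notation

Let $d=2^n$ and $Q_j=(V_m\cdots V_j)P_j(V_m\cdots V_j)^\dagger$. Then
$$W(\alpha):=U(\alpha)U(0)^\dagger=e^{-i\alpha_mQ_m/2}\cdots e^{-i\alpha_1Q_1/2}.$$
We absorb $U(0)$ into the input, which preserves the Haar measure. For a pure input, $p_\alpha(x)=|\langle x|W(\alpha)|\psi\rangle|^2$. Write $\psi_x=\langle x|\psi\rangle$ and define
$$H(\alpha)=\tfrac12\sum_j\alpha_jQ_j,\qquad \xi_x(\alpha)=i(I-|x\rangle\langle x|)H(\alpha)|x\rangle .$$
The linear term of $p_\alpha(x)$ in $\alpha$ is
$$\ell_\alpha(x)=2\operatorname{Re}\big[\bar\psi_x\langle x|(-iH)|\psi\rangle\big]=2\operatorname{Re}\big[\bar\psi_x\langle\xi_x(\alpha)|\psi\rangle\big],$$
where the second equality holds because $\langle x|H|x\rangle$ is real. The quadratic form of the Fisher information matrix is $4\|\xi_x(\alpha)\|^2$, so
$$\|\xi_x(\alpha)\|\le\tfrac12\sqrt\Lambda\,\|\alpha\|_2 . \tag{A1}$$

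A *test* is a function $t(\psi,\alpha,x)\in[-1,1]$. We write $\mathbb E_{\rm true}$ and $\mathbb E_{\rm sur}$ for expectations in which $\psi$ is Haar random, $\alpha$ is uniform, and $x$ comes from the circuit or the surrogate, respectively. If the Haar error is at most $\epsilon$, then
$$|\mathbb E_{\rm true}t-\mathbb E_{\rm sur}t|\le2\epsilon . \tag{A2}$$
In the surrogate experiment, $\alpha$ is independent of $z$. Given $z$, the state $\psi$ is independent of $(\alpha,x)$.

A *contrast* is an operator $A=|a\rangle\langle a|-|b\rangle\langle b|$ with $a,b$ orthonormal. For a standard complex Gaussian vector $g$, the variable $\langle g|A|g\rangle$ is a difference of two independent unit exponentials. It has density $\frac12e^{-|y|}$ and mean absolute value one.

If $\xi_x(\alpha)\ne0$ and $v=\xi_x(\alpha)/\|\xi_x(\alpha)\|$, then $A=|x\rangle\langle v|+|v\rangle\langle x|$ is a contrast and $\ell_\alpha(x)=\|\xi_x(\alpha)\|\langle\psi|A|\psi\rangle$. Since $g/\|g\|$ is Haar random and independent of $\|g\|$,
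$$\mathbb E_\psi|\ell_\alpha(x)|=\|\xi_x(\alpha)\|/d . \tag{A3}$$

### 2. Linearization on a patch

**Lemma 1.** *For every unit vector $\psi$, both $\mathbb E_\alpha\|(W-I)\psi\|^2$ and $\mathbb E_\alpha\|(W^\dagger-I)\psi\|^2$ are at most $\lambda/12$. Moreover,*
$$\mathbb E_\alpha\|p_\alpha-p_0-\ell_\alpha\|_1\le\lambda/4 .$$
*The central sample has average-case error at most $\sqrt{\lambda/12}$.*

*Proof.* Put $c_1=\mathbb E\cos(\alpha_j/2)$ and $s_1=\mathbb E[\alpha_j\sin(\alpha_j/2)]$. Then $c_1\ge1-r^2/24$ and $s_1\ge\frac{r^2}6(1-r^2/40)$.

Since $\mathbb EW=c_1^mI$, both squared norms have mean $2-2c_1^m\le\lambda/12$. The claim about the central sample follows by purifying $\rho$ and bounding trace distance by Euclidean distance.

Next, $\mathbb E\|H\psi\|^2=\lambda/12$ and $\mathbb E[\alpha_jW]=-ic_1^{m-1}s_1Q_j$. Expanding the square gives
$$\mathbb E\|(W-I+iH)\psi\|^2\le\frac\lambda6-mc_1^{m-1}s_1\le\frac\lambda6\Big[1-\Big(1-\frac{r^2}{24}\Big)^m\Big]\le\Big(\frac\lambda{12}\Big)^2 .$$
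Finally,
$$p_\alpha(x)-p_0(x)-\ell_\alpha(x)=2\operatorname{Re}\big[\bar\psi_x((W-I+iH)\psi)_x\big]+|((W-I)\psi)_x|^2 .$$
By Cauchy–Schwarz, the mean $1$-norm is at most $\lambda/6+\lambda/12$. ∎

In particular, $|2\epsilon_0-\mathbb E\|\ell_\alpha\|_1|\le\lambda/4$. If a test $t$ is odd in $\alpha$, then $\sum_xp_0(x)t$ has mean zero. Applying Lemma 1 once more gives
$$\mathbb E_{\rm true}t\ge2\epsilon_0-\frac\lambda2-\mathbb E\sum_x\big(|\ell_\alpha(x)|-\ell_\alpha(x)\,t\big). \tag{A4}$$

### 3. The input conditioned on the record

Let $d_N=\binom{d+N-1}{N}$ be the dimension of the symmetric subspace. Compressed to that subspace, any POVM has the form $d_N\,\omega_z\,\pi(dz)$, with density operators $\omega_z$ and a probability measure $\pi$. For a Haar input, $z$ has law $\pi$ and $\mathbb E_z\omega_z=\mathbb E_\psi|\psi\rangle\langle\psi|^{\otimes N}$. Given $z$, the input has density $d_N\langle\psi^{\otimes N}|\omega_z|\psi^{\otimes N}\rangle$ with respect to the Haar measure.

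For an operator $B$, let $\widehat B=\sum_{i=1}^NB^{(i)}$, where $B^{(i)}$ acts on copy $i$. Define $\Gamma_z\ge0$ by $\operatorname{Tr}[\Gamma_zB]=\operatorname{Tr}[\omega_z\widehat B]$, so that $\operatorname{Tr}\Gamma_z=N$.

Let $\mathcal T$ be a subspace of dimension $M$ with projector $\Pi$. The operator $\widehat\Pi$ counts the particles in $\mathcal T$. Define an operator $\tau_z$ on $\mathcal T$ and a number $\delta_z$ by
$$\operatorname{Tr}[\tau_zB]=\operatorname{Tr}\big[\omega_z\,\mathbf 1_{\widehat\Pi=1}\widehat B\big]\quad\text{for }B=\Pi B\Pi,\qquad \delta_z=\operatorname{Tr}\big[\omega_z\,\mathbf 1_{\widehat\Pi\ge2}\big].$$
Such a $\widehat B$ commutes with $\widehat\Pi$, so
$$0\le\tau_z\le\Pi\Gamma_z\Pi,\qquad\operatorname{Tr}\tau_z\le1 . \tag{A5}$$

**Lemma 2.** *The following statements hold.*

1. *For each contrast $A$ supported in $\mathcal T$,*
$$\Big|\mathbb E\big[\operatorname{sgn}\langle\psi|A|\psi\rangle\,\big|\,z\big]-\tfrac12\operatorname{Tr}[A\tau_z]\Big|\le\delta_z .$$
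2. *$\mathbb E\big[|\psi\rangle\langle\psi|\,\big|\,z\big]=(I+\Gamma_z)/(d+N)$.*
3. *$\mathbb E\delta_z\le N^2M^2/d^2$. For $0<s<d/N$, also $\mathbb E\operatorname{Tr}[\omega_z(1+s)^{\widehat\Pi}]\le(1-Ns/d)^{-M}$.*

*Proof.* (1) Since $\mathbb E\|g\|^{2N}=N!\,d_N$, the conditional mean is $\operatorname{Tr}[\omega_zS]$, where
$$S=\frac1{N!}\,\mathbb E_g\big[\operatorname{sgn}\langle g|A|g\rangle\;|g\rangle\langle g|^{\otimes N}\big].$$
Without the sign, this integral is the identity on the symmetric subspace. Hence $\|S\|\le1$.

Write $g=h+h'$ with $h\in\mathcal T$ and $h'\perp\mathcal T$. The sign depends only on $h$ and is unchanged by $h\mapsto e^{i\theta}h$, so $S$ commutes with $\widehat\Pi$. On the sector $\widehat\Pi=0$, the operator $S$ vanishes because the sign has mean zero.

The sector $\widehat\Pi=1$ is isomorphic to $\mathcal T\otimes\operatorname{Sym}^{N-1}(\mathcal T^\perp)$, and the component of $g^{\otimes N}$ in it is $\sqrt N\,h\otimes h'^{\otimes(N-1)}$. On this sector,
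$$S=\mathbb E\big[\operatorname{sgn}\langle h|A|h\rangle\,|h\rangle\langle h|\big]\otimes I=\tfrac12A\otimes I .$$
For the last equality, use a basis containing $a$ and $b$. Phase invariance removes the off-diagonal entries, and the diagonal entries other than those at $a,b$ vanish by independence. The entries at $a$ and $b$ are opposite by symmetry, and their difference is $\mathbb E|\langle h|A|h\rangle|=1$. The remaining sectors contribute at most $\delta_z$ in absolute value.

(2) This is a standard calculation [11]. Let $\Pi_{\rm sym}^{N}$ be the symmetric projector on $N$ copies, and let $F_{ij}$ swap copies $i$ and $j$. The conditional mean is
$$\frac{d_N}{d_{N+1}}\operatorname{Tr}_{1,\dots,N}\big[(\omega_z\otimes I)\Pi^{N+1}_{\rm sym}\big].$$
Substitute $\Pi_{\rm sym}^{N+1}=\frac1{N+1}(I+\sum_iF_{i,N+1})(\Pi^N_{\rm sym}\otimes I)$ and $d_{N+1}/d_N=(d+N)/(N+1)$.

(3) In the state $\mathbb E_z\omega_z$, the count $\widehat\Pi$ is binomial with $N$ trials and success probability $\|\Pi\psi\|^2$. The Haar moments of this probability give
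$$\mathbb E\operatorname{Tr}\Big[\omega_z\binom{\widehat\Pi}{j}\Big]=\binom Nj\frac{M(M+1)\cdots(M+j-1)}{d(d+1)\cdots(d+j-1)}\le\binom{M+j-1}{j}\Big(\frac Nd\Big)^j .$$
The case $j=2$ gives the first bound. Multiplying by $s^j$ and summing over $j$ gives the second. ∎

## Appendix B: General surrogation guarantee

**Supplemental Theorem 1 (Resampling surrogate, Formal).** *For every circuit (1) and $\epsilon\in(0,1)$, a total of $N=\lceil\frac2\epsilon(1+\lambda/\epsilon)^{m/2}\rceil$ non-adaptive runs suffices for worst-case error $\epsilon$.*

*Proof.* Set $\sigma^2=2\epsilon/m$ and $\nu=\mathcal N(0,(\sigma^2+r^2)I_m)$. Draw $\beta^{(1)},\dots,\beta^{(N)}$ independently from $\nu$. Run the circuit once at each point, and store the points and outcomes.

Given $\alpha$, let $\nu_\alpha=\mathcal N(\alpha,\sigma^2I_m)$ and $w=d\nu_\alpha/d\nu$. Select run $i$ with probability proportional to $w(\beta^{(i)})$, and return its outcome. Conditioned on the selected point $\beta$, this outcome has law $p_\beta$.

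*Smoothing error.* Adding symmetric noise $\zeta$ to the angle $\alpha_j$ has the same averaged effect as inserting $P_j$ with probability $\mathbb E\sin^2(\zeta/2)$. For variance $\sigma^2$, this probability is at most $\sigma^2/4$. Thus $\mathbb E_{\beta\sim\nu_\alpha}p_\beta$ is within total variation distance $m\sigma^2/4=\epsilon/2$ of $p_\alpha$.

*Selection error.* We use the usual second-moment analysis of importance sampling [10]. The selected point has the following density with respect to $\nu_\alpha$, which we bound by Jensen's inequality:
$$\mathbb E\,\frac{N}{w(\beta)+\sum_{i=2}^Nw(\beta^{(i)})}\ge\frac N{w(\beta)+N-1}\ge1-\frac{w(\beta)}N .$$
Its law is therefore within total variation distance $\mathbb E_{\nu_\alpha}[w]/N$ of $\nu_\alpha$. With $u=r^2/\sigma^2$, a Gaussian integral gives
$$\mathbb E_{\nu_\alpha}w=\prod_{j=1}^m\frac{1+u}{\sqrt{1+2u}}\exp\Big(\frac{\alpha_j^2/\sigma^2}{1+2u}\Big)\le(1+2u)^{m/2}.$$
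Here we used $\alpha_j^2/\sigma^2\le u$ and $e^y\le1/(1-y)$ at $y=u/(1+2u)$. Since $2u=\lambda/\epsilon$, the selection error is at most $\epsilon/2$. ∎

## Appendix C: Lower bounds for general patches

### 1. Summary of the bounds

**Supplemental Theorem 2 (Near-optimality of the central sample, Formal).** *Suppose an $N$-shot surrogate for a circuit (1) has Haar error at most $\epsilon$. Set*
$$\delta=\frac{N^2(m+1)^2}{2^n},\qquad s=\frac{n\,2^n}{N(n+m+1)} .$$
*Then*
$$\epsilon\ge\epsilon_0-\frac\lambda4-\frac\delta2-\Big[(\epsilon+\lambda+\delta)\,\Lambda r^2\ln(6N)\Big]^{1/4}, \tag{C1}$$
$$\epsilon\ge\epsilon_0-\frac\lambda4-\Big[n\Lambda r^2\Big(1+\frac n{\ln(1+s)}\Big)\Big]^{1/4}. \tag{C2}$$

Theorem 2 follows on substituting $r^2=\lambda/m$. Under its second condition, $s\ge2^{\gamma n}/3$, so $n/\ln(1+s)$ is bounded.

For both proofs, choose a subspace $\mathcal T_x$ of dimension between $2$ and $m+1$ that contains $|x\rangle$ and all $Q_j|x\rangle$. Write $\Pi_x$, $\tau_{z,x}$ and $\delta_{z,x}$ for the associated objects of Appendix A.3.

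### 2. Few shots: Proof of Eq. (C1)

By Lemma 2(3), $\mathbb E_{\rm sur}\delta_{z,x}\le\sum_x\mathbb E_z\delta_{z,x}\le\delta$. Define $a_{z,x}=\langle x|\tau_{z,x}|x\rangle$. By (A5),
$$0\le a_{z,x}\le1,\qquad\sum_xa_{z,x}\le N . \tag{C3}$$

*Step 1: the output usually has $a_{z,x}$ close to one.* Choose a unit vector $b_x\in\mathcal T_x$ orthogonal to $|x\rangle$. Use the test
$$t_1=\operatorname{sgn}\big(|\psi_x|^2-|\langle b_x|\psi\rangle|^2\big).$$
For fixed $\alpha$, the true experiment is a one-copy measurement. Its outcome $x$ is uniform and has $\omega_x=|\phi\rangle\langle\phi|$, where $\phi=W^\dagger|x\rangle$. Lemma 2(1) with $N=1$, followed by Lemma 1, gives
$$\mathbb E_{\rm true}t_1=\tfrac12\mathbb E\big(|\langle x|\phi\rangle|^2-|\langle b_x|\phi\rangle|^2\big)\ge\tfrac12-\mathbb E\big\|\phi-|x\rangle\big\|^2\ge\tfrac12-\tfrac\lambda{12}.$$
For the surrogate, Lemma 2(1) gives $\mathbb E_{\rm sur}t_1\le\frac12\mathbb E_{\rm sur}a_{z,x}+\delta$. By (A2),
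$$\mathbb E_{\rm sur}(1-a_{z,x})\le4\epsilon+\tfrac\lambda6+2\delta\le6(\epsilon+\lambda+\delta). \tag{C4}$$

*Step 2: a test for the response to $\alpha$.* For $\eta>0$, let
$$t_2=\operatorname{sgn}\ell_\alpha(x)\cdot\mathbf 1\big[\|\xi_x(\alpha)\|>\eta\big].$$
This test is odd in $\alpha$. Equations (A3) and (A4) give
$$\mathbb E_{\rm true}t_2\ge2\epsilon_0-\lambda/2-\eta .$$

Let $u_{z,x}=(I-|x\rangle\langle x|)\tau_{z,x}|x\rangle$. Since $\tau_{z,x}^2\le\tau_{z,x}$, we have $\|u_{z,x}\|^2\le a_{z,x}(1-a_{z,x})$. Define
$$Z_{z,x}(\alpha)=\operatorname{Re}\langle\xi_x(\alpha)|u_{z,x}\rangle/\|u_{z,x}\|,$$
with $Z_{z,x}=0$ if $u_{z,x}=0$. For the contrast $A=|x\rangle\langle v|+|v\rangle\langle x|$ of Appendix A.1, we have $\frac12\operatorname{Tr}[A\tau_{z,x}]=\operatorname{Re}\langle v|u_{z,x}\rangle$. Lemma 2(1) and Cauchy–Schwarz now give
$$\mathbb E_{\rm sur}t_2\le\delta+\frac1\eta\,\mathbb E_{\rm sur}\big[\|u_{z,x}\|\,|Z_{z,x}|\big]\le\delta+\frac1\eta\sqrt{\mathbb E_{\rm sur}(1-a_{z,x})\cdot\mathbb E_{z,\alpha}\max_xa_{z,x}Z_{z,x}^2}. \tag{C5}$$

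*Step 3: the gain from choosing $x$.* Fix $z$. By (A1), $Z_{z,x}$ is a linear form in $\alpha$ whose coefficient vector has norm at most $\sqrt\Lambda/2$. Each coordinate satisfies $\mathbb Ee^{\theta\alpha_j}\le e^{\theta^2r^2/6}$. Hence
$$\Pr[Z_{z,x}^2>y]\le2e^{-y/y_0},\qquad y_0=\Lambda r^2/6 .$$
For $L=y_0\ln(2N)$, integrating this tail gives $\mathbb E(Z_{z,x}^2-L)_+\le y_0/N$. By (C3),
$$\mathbb E_\alpha\max_xa_{z,x}Z_{z,x}^2\le L+\sum_xa_{z,x}\,\mathbb E(Z_{z,x}^2-L)_+\le y_0\ln(6N).$$

Insert this bound and (C4) into (C5), and apply (A2) to $t_2$. We obtain
$$2\epsilon\ge2\epsilon_0-\frac\lambda2-\delta-\eta-\frac1\eta\sqrt{(\epsilon+\lambda+\delta)\Lambda r^2\ln(6N)} . \tag{C6}$$
Optimizing over $\eta$ proves (C1). ∎

### 3. Many shots: Proof of Eq. (C2)

Define
$$Y=\sqrt d\,\operatorname{Re}\Big[\frac{\bar\psi_x}{|\psi_x|}\langle\xi_x(\alpha)|\psi\rangle\Big],$$
and let $t$ be $Y/\eta$ clipped to $[-1,1]$. We have $\ell_\alpha(x)=2|\psi_x|Y/\sqrt d$ and $|Y|-Yt\le\eta/4$. Since $\sum_x|\psi_x|\le\sqrt d$, Eq. (A4) gives
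$$\mathbb E_{\rm true}t\ge2\epsilon_0-\lambda/2-\eta/2 .$$

Let $K_z=\max_x\operatorname{Tr}[\Pi_x\Gamma_z]$ and $K=\mathbb EK_z$. By Lemma 2(2), every $\xi\in\mathcal T_x$ satisfies
$$\mathbb E\big[d\,|\langle\xi|\psi\rangle|^2\,\big|\,z\big]\le(1+K_z)\|\xi\|^2 .$$
Together with (A1), this shows that $f_{z,x}(\alpha)=\mathbb E[t(\psi,\alpha,x)\mid z]$ is Lipschitz with constant $\sqrt{\Lambda(1+K_z)}/(2\eta)$. It is also odd, so its mean over the patch is zero.

A uniform variable on $[-r,r]$ is an $r$-Lipschitz function of a standard Gaussian. A centered $L$-Lipschitz function $f$ of a standard Gaussian vector obeys $\mathbb Ee^{\theta f}\le e^{\theta^2L^2/2}$ [15, Theorem 5.5]. The maximum of $2^n$ such functions therefore has mean at most $L\sqrt{2n}$. Consequently,
$$\mathbb E_{\rm sur}t\le\mathbb E_{z,\alpha}\max_xf_{z,x}(\alpha)\le\frac1{2\eta}\sqrt{2n\Lambda r^2(1+K)} .$$
Applying (A2) and optimizing over $\eta$ gives
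$$\epsilon\ge\epsilon_0-\lambda/4-\big[n\Lambda r^2(1+K)/8\big]^{1/4}.$$

Finally, Jensen's inequality and Lemma 2(3) give
$$(1+s)^K\le\sum_x\mathbb E\operatorname{Tr}\big[\omega_z(1+s)^{\widehat\Pi_x}\big]\le d\Big(1+\frac n{m+1}\Big)^{m+1}\le e^{2n}.$$
Thus $K\le2n/\ln(1+s)$, which proves (C2). ∎

## Appendix D: Lower bounds near Clifford circuits

### 1. Circuits with distinct flips

For these circuits, the vectors $|x\rangle,Q_1|x\rangle,\dots,Q_m|x\rangle$ are orthonormal. Hence $\Lambda=1$ and $\|\xi_x(\alpha)\|=\|\alpha\|_2/2$. Also, $\mathbb E\|\alpha\|_2\ge\mathbb E\|\alpha\|_1/\sqrt m=\sqrt\lambda/2$. By (A3) and Lemma 1, $\epsilon_0\ge(\sqrt\lambda-\lambda)/8$. Therefore
$$\epsilon_0-\lambda/4\ge\sqrt\lambda/16\qquad\text{for }\lambda\le1/36 . \tag{D1}$$

**Supplemental Theorem 3 (Sample complexity near Clifford circuits, Formal).** *Fix $0<\lambda\le1/36$. There are $c,C>0$, depending only on $\lambda$, such that every surrogate with Haar error at most $\sqrt\lambda/64$ for a circuit with distinct flips satisfies*
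$$N\ge c\min\{e^{cm},\,2^{n/2}/m\}.$$
*If $m\ge Cn$, it also satisfies*
$$N\ge c\,\frac{2^n}n\,e^{-Cn^2/m}.$$

*Proof.* If $\delta>\sqrt\lambda/64$, the definition of $\delta$ gives $N\ge c\,2^{n/2}/m$. Otherwise, by (D1), the fourth root in (C1) is at least $\sqrt\lambda/32$. Since $\epsilon+\lambda+\delta\le1$, this gives $\ln(6N)\ge2^{-20}\lambda m$.

In the same way, (C2) gives $n+n^2/\ln(1+s)\ge2^{-20}\lambda m$. Take $C=2^{21}/\lambda$. For $m\ge Cn$ we obtain $\ln(1+s)\le y:=Cn^2/m$, and so $s\le ye^y$. The definition of $s$ then gives
$$N\ge\frac{n2^n}{3m\,ye^y}=\frac{2^n}{3Cn}\,e^{-y}.\qquad∎$$

### 2. Matching the resampling surrogate

**Supplemental Theorem 4 (Tight lower bounds, Formal).** *Let $0<\epsilon\le2^{-18}$.*

1. *Suppose $\sqrt\lambda\ge64\epsilon$ and $2^n\ge4^m(1+\lambda/\epsilon)^m/\epsilon$. For the circuit that applies $e^{-i\alpha_jY/2}$ to qubit $j$, for $j=1,\dots,m$, Haar error at most $\epsilon$ requires*
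$$N\ge\tfrac16\big(1+2^{-32}\lambda/\epsilon\big)^{m/2}.$$
2. *For every $m$ and $r\le\pi/4$, there is a circuit for which worst-case error at most $\epsilon$ requires*
$$N\ge\tfrac16\big(1+2^{-35}\lambda/\epsilon\big)^{m/2}.$$

*Proof of (1).* We may assume $N\le(1+\lambda/\epsilon)^{m/2}$. The condition on $n$ then gives $\delta\le\epsilon$ and $N^22^{m-n}\le\epsilon$.

*Case $\lambda<2^{12}\epsilon$.* Here $\lambda\le1/64$, so (D1) applies. The fourth root in (C1) is thus at least $\sqrt\lambda/32$. Since $\epsilon+\lambda+\delta\le2^{13}\epsilon$,
$$\ln(6N)\ge2^{-33}\,\frac{m\lambda}\epsilon\ge\frac m2\ln\Big(1+2^{-32}\frac\lambda\epsilon\Big).$$

*Case $\lambda\ge2^{12}\epsilon$.* Write $x=(b,y)$, where $b$ consists of the first $m$ bits. Apply Appendix A.3 to the orthogonal subspaces $\mathcal T_y=\mathbb C^{2^m}\otimes|y\rangle$. By (A5) and Lemma 2(3),
$$\sum_y\operatorname{Tr}\tau_{z,y}\le N,\qquad\sum_y\mathbb E\delta_{z,y}\le N^22^{m-n}\le\epsilon .$$

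Let $\phi_{\alpha,x}=W(\alpha)^\dagger|x\rangle\in\mathcal T_y$. Use the sign test of the contrast between $\phi_{\alpha,x}$ and $\phi_{\alpha,x'}$, where $x'$ is $x$ with its first bit flipped. Its true mean is $1/2$. Lemma 2(1) and (A2) give
$$\mathbb E_{\rm sur}\big[1-\langle\phi_{\alpha,x}|\tau_{z,y}|\phi_{\alpha,x}\rangle\big]\le6\epsilon .$$
By Markov's inequality, with probability at least $1/2$ the point $\alpha$ lies in one of the sets
$$S_{z,y}=\big\{\alpha\in[-r,r]^m:\ \langle\phi_{\alpha,(b,y)}|\tau_{z,y}|\phi_{\alpha,(b,y)}\rangle\ge1-12\epsilon\text{ for some }b\big\}.$$
A nonempty $S_{z,y}$ requires $\operatorname{Tr}\tau_{z,y}\ge1/2$. For each $z$, at most $2N$ of these sets are therefore nonempty.

Take $\alpha,\alpha'\in S_{z,y}$, with corresponding vectors $\phi,\phi'$. Since $\operatorname{Tr}\tau_{z,y}\le1$,
$$2-24\epsilon\le\big\||\phi\rangle\langle\phi|+|\phi'\rangle\langle\phi'|\big\|=1+|\langle\phi|\phi'\rangle| .$$
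Each single-qubit overlap has modulus $\cos\theta_j$ or $|\sin\theta_j|$, where $\theta_j=(\alpha_j-\alpha_j')/2$. As $|\theta_j|\le\pi/4$, both are at most $e^{-\theta_j^2/2}$. Hence $1-24\epsilon\le e^{-\|\alpha-\alpha'\|_2^2/8}$, which implies $\|\alpha-\alpha'\|_2^2\le384\epsilon$.

A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi eR^2/m)^{m/2}$. Each $S_{z,y}$ thus occupies a fraction at most $(2^{11}\epsilon/\lambda)^{m/2}$ of the patch. Since $\alpha$ is independent of $z$,
$$N\ge\frac14\Big(\frac\lambda{2^{11}\epsilon}\Big)^{m/2}\ge\frac14\Big(1+\frac\lambda{2^{12}\epsilon}\Big)^{m/2}.$$

*Proof of (2).* If $\sqrt\lambda\ge64\epsilon$, use part (1). If $m\lambda\le\epsilon$, the claimed bound is less than one. In the remaining case,
$$k=\big\lfloor m\lambda/(2^{14}\epsilon^2)\big\rfloor$$
satisfies $1\le k\le m$.

Apply $\lfloor m/k\rfloor$ consecutive $Y$ rotations to each of $k$ qubits, and set any remaining angles to zero. Add as many idle qubits as part (1) requires. A worst-case surrogate for this circuit also serves for the $k$-parameter layer with radius $r'=mr/(2k)$.

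For that layer, $\lambda'=kr'^2=m\lambda/(4k)$ lies between $2^{12}\epsilon^2$ and $2^{13}\epsilon^2$. In particular, $\sqrt{\lambda'}\ge64\epsilon$ and $r'\le\pi/4$. Part (1) and the inequality $\ln(1+u)\ge u/2$ for $0\le u\le1$ give
$$\ln(6N)\ge2^{-34}\,\frac{k\lambda'}\epsilon=2^{-36}\,\frac{m\lambda}\epsilon\ge\frac m2\ln\Big(1+2^{-35}\frac\lambda\epsilon\Big).\qquad∎$$

### 3. Coherent access and efficiently preparable inputs

Let $|\bot\rangle$ be a fixed vector orthogonal to all inputs. Let $O_\psi$ be the reflection that exchanges $|\bot\rangle$ and $|\psi\rangle$.

**Proposition 1.** *Suppose a procedure obtains its classical record from $T\ge1$ queries to $O_\psi$ and has Haar error at most $\epsilon$. Then there is a surrogate with $O(T^2/\epsilon^2)$ shots and Haar error at most $2\epsilon$.*

*Proof.* We use a result of Ambainis, Rosmanis and Unruh [16], as stated in [7, Lemma 14]. An algorithm making $T$ queries to $O_\psi$ can be simulated without queries, to trace distance $O(T/\sqrt k)$, from a state $\bigotimes_{j=1}^k(a_j|\psi\rangle+b_j|\bot\rangle)$ with fixed coefficients.

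Average over the global phase of $\psi$. This leaves $p_\alpha$ unchanged and, by convexity, does not increase the Haar error. It turns the resource state into a mixture over the number $l$ of factors equal to $\psi$. The weights do not depend on $\psi$, and each component is the image of $\psi^{\otimes l}$ under a fixed isometry. Thus $k$ copies of $\psi$ suffice to prepare it. Take $k=O(T^2/\epsilon^2)$. ∎

The next argument follows the reduction of Ref. [5], using Gaussian amplitudes as in Ref. [17].

**Proposition 2.** *Assume that quantum-secure pseudorandom functions exist. Consider one layer of $Y$ rotations on $n=m$ qubits, with $\lambda=1/36$. There is an ensemble of states preparable in polynomial time on which every polynomial-time surrogate has mean error at least $1/96-o(1)$.*

*Proof.* Let $F$ be a random function on $\{0,1\}^n$ with polynomially long outputs. From $F(x)$, compute a truncated and rounded Gaussian $g^F_x$ with $|g_x^F|\le n$. These can be coupled to exact independent Gaussians so that all rounding errors are at most $2^{-4n}$, except with probability $2^{-\Omega(n)}$.

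Define $\rho^F$ by the following procedure. Prepare the uniform superposition, rotate an ancilla to have success amplitude $g_x^F/n$, uncompute $g_x^F$, and measure the ancilla. Repeat until success, and output $|0^n\rangle$ after $n^4$ failures. Except with probability $2^{-\Omega(n)}$ over $F$, this state is $2^{-\Omega(n)}$-close to the Haar state $g/\|g\|$.

Take the tests $t_1,t_2$ of Appendix C.2, with $b_x=Q_1|x\rangle$ and $\eta=m^{-1/4}$. Both are invariant under rescaling the state, and each reads at most $n+1$ amplitudes. Each is zero or the sign of a Gaussian contrast, whose density is at most $1/2$. By a union bound over $x$, rounding changes their values with probability $2^{-\Omega(n)}$.

The derivation of (C6) uses the error only through (A2) for these two tests. For polynomial $N$, Eqs. (C6) and (D1) therefore show that one of them has a gap of at least $\sqrt\lambda/8-o(1)$ between its true and surrogate means.

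Up to negligible error, each of the four means is the expected output of a polynomial-time quantum algorithm with oracle access to $F$. Replacing $F$ by a pseudorandom function changes these means negligibly. The mean error on the resulting states $\rho^F$ is then at least half the gap, which is $1/96-o(1)$. ∎

## Appendix E: Surrogates with quantum memory

A *token sampler* processes each of $N$ copies separately, producing a classical record and a token of dimension $D$ from each. After receiving $\alpha$, it measures the tokens in order. The POVM on token $i$ may depend on $\alpha$, on the records of shots $1,\dots,i$, and on earlier outcomes. The output is any randomized function of $\alpha$ and all the classical data.

**Supplemental Theorem 5 (Logarithmic tokens, Formal).** *Let $\epsilon\in(0,1)$.*

1. *Choose $\kappa$ with $(\lambda/12)^{\kappa+1}/(\kappa+1)!\le\epsilon^2/16$. Every circuit (1) has a token sampler with average-case error at most $\epsilon$, with $D\le(m+1)^\kappa$ and $N=\lceil4D\ln(2/\epsilon)\rceil$.*
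2. *Every token sampler can be converted into a sampling surrogate with at most $(9N/\epsilon)^{D+2}$ shots. For each $\rho$ and $\alpha$, the error increases by at most $2\epsilon$.*

For one layer of rotations and $3\epsilon\le\sqrt\lambda/64$, part (2) and Supplemental Theorem 3 give $(D+2)\ln(9N/\epsilon)=\Omega(m)$. Polynomial $N$ then forces $D=\Omega(m/\log m)$, as claimed in Theorem 4.

*Proof of (1).* By purification, we may take a pure input $\psi$. Expand $W=\sum_{S\subseteq[m]}c_SQ_S$, where $Q_S$ is the ordered product of the $Q_j$ with $j\in S$, and
$$c_S(\alpha)=\prod_{j\in S}\Big(-i\sin\frac{\alpha_j}2\Big)\prod_{j\notin S}\cos\frac{\alpha_j}2 .$$
Let $W_\kappa$ contain the terms with $|S|\le\kappa$, and set $\theta(\alpha)=\|(W-W_\kappa)\psi\|$.

For $S\ne S'$, the product $c_S\bar c_{S'}$ is odd in some angle and has mean zero. The numbers $\mathbb E|c_S|^2$ form the law of a random subset that contains each index independently with probability at most $r^2/12$. Hence
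$$\mathbb E\theta^2=\sum_{|S|>\kappa}\mathbb E|c_S|^2\le\frac{(\lambda/12)^{\kappa+1}}{(\kappa+1)!}\le\frac{\epsilon^2}{16}.$$

Take a token with basis $\{|S\rangle:|S|\le\kappa\}$, initialized in the uniform superposition. Run the circuit with rotation $j$ replaced by $P_j$ controlled on $j\in S$. This prepares $D^{-1/2}\sum_S|S\rangle\otimes Q_S|\psi\rangle$. Measure the $n$ system qubits and record the outcome.

Given $\alpha$, define $|\chi\rangle=\sum_{|S|\le\kappa}\bar c_S|S\rangle$, which has norm at most one. Measure each token with the accepting POVM element $|\chi\rangle\langle\chi|$. Return the record of the first accepted shot, or $0^n$ if none is accepted.

A shot is accepted with probability $\|W_\kappa\psi\|^2/D$. Its record then has the Born distribution of the normalized vector $W_\kappa\psi$, which is within trace distance $\theta$ of $W\psi$. If $\theta\le1/2$, the acceptance probability is at least $1/(4D)$, so the error is at most $\theta+e^{-N/(4D)}$. If $\theta>1/2$, the error is at most $1<2\theta$. The mean error is therefore at most $2\mathbb E\theta+e^{-N/(4D)}\le\epsilon$.

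*Proof of (2).* We simulate each token measurement by postselecting a covariant measurement, an approach used for lossy measurements in Ref. [14]. Set
$$J=D\lceil N/\epsilon\rceil,\qquad D_J=\binom{D+J-1}{J},\qquad B=\lceil D_JN/\epsilon\rceil .$$
Make $B$ independent replicas of each shot. Immediately measure each token with the POVM $D|u\rangle\langle u|\,du$, where $du$ is the Haar measure, and store $u$.

Once $\alpha$ is known, process the shots in order. For shot $i$, examine its replicas until one is accepted, as follows. The replica's record and the history so far determine the POVM that the token sampler would use. Refine it into rank-one elements $\mu_k|e_k\rangle\langle e_k|$, so that $\sum_k\mu_k=D$. Draw $k$ with probability $\mu_k/D$, and accept with probability $|\langle e_k|u\rangle|^{2J}$.

By the identity in Lemma 2(2), applied in dimension $D$, the operator for acceptance with outcome $k$ is
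$$\mu_k\int|\langle e_k|u\rangle|^{2J}\,|u\rangle\langle u|\,du=\frac{\mu_k}{D_J}\cdot\frac{I+J|e_k\rangle\langle e_k|}{D+J}.$$
These operators sum to $I/D_J$. Acceptance is thus independent of the record and the token, so the accepted record has its original distribution. Conditioned on acceptance, the procedure performs the desired POVM on a token that has been depolarized with probability $D/(D+J)\le\epsilon/N$.

All $B$ replicas of a shot are rejected with probability at most $e^{-N/\epsilon}\le\epsilon/N$. Summing both errors over the $N$ shots gives $2\epsilon$. Finally,
$$D_J\le\big(e(1+J/D)\big)^D\le(9N/\epsilon)^D,$$
so the number of copies used is $NB\le(9N/\epsilon)^{D+2}$. ∎
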